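# A Short Proof of Self-Stabilization and Direct Access for the Fast-Learning ART 1 Network

Claude

*Autonomous unpublished manuscript*

Carpenter and Grossberg proved that their ART 1 network, with fast learning, self-stabilizes in response to any list of nonempty binary patterns, and that every pattern it codes thereafter is coded without search. A short proof of both results is given for their model, in which the memory traces obey differential equations while the category nodes compete. The proof rests on one inequality: no trace excited by an input exceeds the value it would learn from that input. Applied to the node that learns, this inequality shows that the node keeps winning the competition. Applied to the node that is chosen first, it shows that a reset can be followed by coding only if learning occurs. Neither a theorem on search order nor a division into subset, superset, and mixed templates is required. One monotonicity clause of the original statement is corrected for the pattern in which every feature is present.

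## 1. INTRODUCTION: STABLE LEARNING OF RECOGNITION CODES

An adaptive classifier must be able to learn new patterns without revising its old categories forever. Carpenter and Grossberg [1] designed a network, now called ART 1, that meets this requirement for binary patterns under fast learning. Their main result has two parts, which we describe before explaining the simplification.

### A. *Self-Stabilization*

Each category has a template that can only lose features. Each long term memory (LTM) trace changes direction at most once, and learning ends after finitely many trials [1, Theorem 5].

These properties are easy consequences of the rule "replace the winning template by its intersection with the input." The work lies in showing that the network obeys this rule. Feedback and learning both alter the signals that selected the winner, and might unseat it halfway through a trial. Theorems 2–4 of [1] and their two corollaries deal with this issue.

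### B. *Direct Access*

Once learning has ended, an input that can be coded goes straight to a node with a largest learned template contained in it [1, Theorem 6]. The original proof distinguishes the kinds of template the first chosen node may have. It then compares template sizes to show that a reset of this node entails a reset of every other node.

### C. *One Inequality for Both Properties*

If a node learns from an input with which its template shares $m$ features, its signal rises to a value $W(m)$ that increases strictly with $m$. Since the signal rises, the node is never unseated.

The same value is a ceiling on the signal of a node that does not get to learn. A rejected node shares fewer features with the input than an accepted node does, so its ceiling is lower. If the rejected node was nevertheless tried first, the accepted node must have been strictly below its own ceiling, and thus had something to learn. When learning ends, successful searches therefore end too.

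### D. *Earlier Work*

The ingredients come from [1]. The ceiling occurs there in separate cases, in (63)–(64) and in the comparisons (91)–(92) and (95)–(96), but it is not used to prove Theorem 6. Our contribution is to apply it to all nodes alike and to derive both theorems from it. The final count of shrinking templates is that of [1], and we claim no improvement in that step.

Moore [2] treated ART 1 as a clustering algorithm, and Fuzzy ART [3] is also defined algorithmically; see the survey [4]. In such treatments the intersection rule is a definition, so the issue in Section 1A does not arise. Other work bounds the number of list presentations [5, 6], studies access and reset in Fuzzy ART [7], transfers the properties of ART 1 to a different choice function [8], and realizes the whole network by differential equations [9]. We know of no simpler proof of the two theorems than the one below, although our step-by-step comparison is with [1] only.

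Section 2 defines the model. Sections 3–5 contain the proof, which invokes no outside result. Section 6 lists the steps that have been removed.

## 2. SUMMARY OF THE MODEL

The following are the hypotheses of [1, Sect. 18], and they are assumed throughout. The feature level $F_1$ has nodes indexed by $i=1,\dots,M$. The category level $F_2$ has nodes $v_j$, $j=M+1,\dots,N$. Each trial presents a binary pattern, identified with a nonempty set $I\subseteq\{1,\dots,M\}$. The parameters satisfy $K>0$, $L>1$, $0<\rho\le 1$, and $0<\bar z<1$.

Node $v_j$ has bottom–up traces $z_{ij}$, top–down traces $z_{ji}$, and *template* $V_j=\{i: z_{ji}>\bar z\}$. Put

$$w(m)=\frac{L}{L-1+m},\qquad W(m)=m\,w(m). \tag{1}$$

For $m\ge0$, the function $w$ is decreasing and, because $L>1$, the function $W$ is strictly increasing.

*Initial Traces*

$$0<z_{ij}(0)<w(M),\qquad \bar z<z_{ji}(0)\le1. \tag{2}$$

*The 2/3 Rule*

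The set of active features is

$$X=\begin{cases} I & \text{when no } F_2 \text{ node is active},\\ I\cap V_J & \text{when } v_J \text{ is active}.\end{cases} \tag{3}$$

*Choice*

Among the nodes not yet reset on the current trial, the active node is one with the greatest signal

$$T_j=\sum_{i\in X}z_{ij}. \tag{4}$$

We omit a positive factor common to all the signals. The competition continues throughout the trial. Whereas [1, (76)] takes the signals to be distinct, we allow ties to be broken arbitrarily, with an active node yielding only to a strictly greater signal.

*Reset*

An active node $v_J$ is shut off for the rest of the trial if it fails the *vigilance test*

$$|I\cap V_J|\ge\rho|I|. \tag{5}$$

At the start of a trial and just after each reset, $F_2$ is inactive. A choice is then made if any node remains.

*Learning*

Only the traces of the active node $v_J$ change. Equations (48)–(49) of [1], with terms collected, read

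$$\begin{aligned}
\dot z_{iJ}&=K(L-1+|X|)\,\big(w(|X|)-z_{iJ}\big), &\quad \dot z_{Ji}&=1-z_{Ji} &&\quad (i\in X),\\
\dot z_{iJ}&=-K|X|\,z_{iJ}, &\quad \dot z_{Ji}&=-z_{Ji} &&\quad (i\notin X).
\end{aligned} \tag{6}$$

*Fast Learning*

Choice and reset take no time on the scale of (6). Learning then runs to its limit, from which the next trial starts. As in the proofs of [1] (see (79) there), the limiting values are treated as exact.

*Definitions*

A node is *uncommitted* if it still has its initial traces. Its template is then $\{1,\dots,M\}$. Node $v_j$ *stores* a nonempty set $S$ if

$$(z_{ij},z_{ji})=\begin{cases}(w(|S|),\,1) & \text{for } i\in S,\\ (0,\,0) & \text{for } i\notin S.\end{cases} \tag{7}$$

Its template is then $S$. A stored set contained in $I$ is a *subset template* of $I$. A node *codes* $I$ if it is chosen and is not subsequently reset or displaced on that trial. The input has *direct access* to this node if it is also the first node chosen.

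## 3. THE WEBER CEILING: CHOICE AND LEARNING ON ONE TRIAL

At the start of a trial with input $I$, write

$$X_j=I\cap V_j,\qquad O_j=\sum_{i\in I}z_{ij}.$$

These symbols keep their starting values throughout the trial.

Suppose that $v_j$ is uncommitted or stores a set. By (2) and (7), its traces are nonnegative, vanish outside $V_j$, and satisfy $z_{ij}\le w(|V_j|)$. Since $w(|V_j|)\le w(|X_j|)$, we obtain the

*Weber Ceiling*

$$\begin{aligned}
&z_{ij}\le w(|X_j|),\quad \bar z<z_{ji}\le 1 &&\quad\text{for } i\in X_j,\\
&z_{ij}=z_{ji}=0 &&\quad\text{for } i\in I\setminus X_j.
\end{aligned} \tag{8}$$

Summing over $I$ gives

$$O_j\le W(|X_j|). \tag{9}$$

LEMMA 1 (Outcome of a trial). *At the start of every trial, each node is uncommitted or stores a set. Either all nodes are reset and no trace changes, or the first chosen node $v_J$ that passes* (5) *codes $I$ and ends the trial storing $X_J$. In the latter case, its traces with $i\in X_J$ are nondecreasing during the trial, its other traces are nonincreasing, and no other node changes.*

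*Proof.* The first assertion holds initially. We assume it for one trial and prove the remaining assertions, which imply it for the next.

No trace changes during the search. Unless all nodes are reset, a node $v_J$ that passes (5) is chosen, and $X$ changes from $I$ to the nonempty set $X_J$.

With $X=X_J$, equations (6) move each trace of $v_J$ monotonically to its value in (7) for $S=X_J$. By (8), the traces with $i\in X_J$ cannot fall. The others have target zero and cannot rise. For $i\in I$, the trace $z_{Ji}$ therefore either stays above $\bar z$ or stays at zero. Hence $X$ remains $X_J$, and (5) continues to hold.

Along this solution, every rival $v_j$ that has not been reset satisfies

$$T_j(t)\le O_j\le O_J\le T_J(t). \tag{10}$$

The first inequality holds because the rival's traces are constant and nonnegative, and $X_J\subseteq I$. The second is the reason $v_J$ was chosen. The third holds because the terms of $O_J$ outside $X_J$ are zero by (8), while the others do not fall. Thus $v_J$ stays active, and in the limit it stores $X_J$. ∎

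In particular, (8) and (9) hold for every node at the start of every trial.

## 4. STABLE CATEGORY LEARNING

We now follow one node across trials. At a time $t$ when its template changes, $V_j(t)$ denotes the new value.

THEOREM 1 (Self-stabilization; Theorem 5 of [1]). *Let any finite or infinite list of nonempty binary patterns be presented to the network of Section* 2. *Then the following hold for each node $v_j$.*

(a) *Its traces change on at most $M$ trials. Hence all traces of the network attain their limits after finitely many trials.*

(b) *Its template changes at only $r\le M-1$ times $t_1<\dots<t_r$, and*

$$\{1,\dots,M\}\supsetneq V_j(t_1)\supsetneq\dots\supsetneq V_j(t_r).$$

(c) *If $i$ never leaves $V_j$, then $z_{ij}$ and $z_{ji}$ are nondecreasing for all time. If $i$ leaves at $t_k$, they are nondecreasing before the trial containing $t_k$, decrease to zero on that trial, and remain zero. Thus no trace changes direction more than once.*

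(d) *If $i\notin V_j(t_1)$, then $z_{ij}$ and $z_{ji}$ decrease monotonically to zero. This holds from the outset unless the first pattern coded by $v_j$ is $\{1,\dots,M\}$, in which case it holds from the end of that first coding trial.*

*Proof.* By Lemma 1, a template never gains an element and never becomes empty. This gives (b).

The successive distinct sets stored by $v_j$ form a strictly decreasing chain of nonempty subsets of $\{1,\dots,M\}$, so there are at most $M$ of them. By (6) and (7), the traces of $v_j$ change only on a trial that gives it a new stored set. This gives (a).

On a trial coded by $v_j$, Lemma 1 says that the traces of retained features cannot fall and that all its other traces go monotonically to zero. A lost feature never returns, so (c) follows.

If the first pattern coded by $v_j$ omits a feature, that trial contains $t_1$ and the traces were constant before it. Otherwise $v_j$ stores $\{1,\dots,M\}$, with constant traces, from the end of that trial until the trial containing $t_1$. In both cases (d) follows from (c). ∎

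*Remark.* The exception in (d) is not stated in [1], but it is necessary. Take $M=2$, a single category node $v_j$, and the list $\{1,2\},\{1\}$. The template first changes on the second trial, when it loses feature 2. Yet $z_{2j}$ has already risen from $z_{2j}(0)$ to $w(2)$ on the first trial.

## 5. DIRECT ACCESS: A SUCCESSFUL SEARCH FORCES LEARNING

An example shows the mechanism. Let $L=2$, $\rho=\frac34$, and $I=\{1,2,3,4\}$, and let $F_2$ consist of two nodes that store $\{1,2\}$ and $\{1,2,3,5,6\}$. Their signals are $\frac43$ and $1$. The first node is chosen and reset. The second codes $I$, and its signal climbs to $W(3)=\frac32$, overtaking the first. The next proof shows that a node already at its ceiling cannot be reached in this way.

THEOREM 2 (Direct access; Theorem 6 of [1]). *In the network of Section* 2, *suppose that presenting $I$ changes no trace, as is the case on every trial after learning has self-stabilized. Then either $I$ has direct access to a node whose template is a subset template of $I$ of greatest size, or no node can code $I$. In the second case no node is uncommitted.*

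*Proof.* Suppose that $v_J$ codes $I$. By Lemma 1 it ends the trial storing $X_J$. Since nothing changed, it stored $X_J$ at the start. Thus $V_J=X_J$ is a subset template and $O_J=W(|X_J|)$. If $v_k$ is the first node chosen, then (9) gives

$$W(|X_k|)\ \ge\ O_k\ \ge\ O_J\ =\ W(|X_J|). \tag{11}$$

Hence $|X_k|\ge|X_J|\ge\rho|I|$. So $v_k$ passes the vigilance test, and $k=J$ by Lemma 1. Any subset template $V_j$ now satisfies $W(|V_j|)=O_j\le O_J=W(|V_J|)$, whence $|V_j|\le|V_J|$.

If no node codes $I$, then by Lemma 1 every node fails (5). An uncommitted node has $X_j=I$ and would pass. ∎

The hypothesis concerns a single trial, so the theorem also applies while learning is still in progress. Combining it with Theorem 1(a) gives the following bound.

COROLLARY 1 (Number of successful searches). *In the network of Section* 2, *over any list of nonempty binary patterns, there are at most $M(N-M)$ trials on which a reset is followed by coding.*

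## 6. CONCLUDING REMARKS: WHAT THE PROOF NO LONGER NEEDS

Four parts of the original argument have been removed.

First, [1] computes the signals of committed and uncommitted nodes separately, both after template read-out (Theorem 2) and during learning (Theorem 4). Both kinds of node obey (8), and the single chain (10) covers both stages.

Second, [1] establishes the entire order of search (Theorem 3). Here it is enough that a node has the greatest available signal at the moment it is chosen, which is the choice rule itself.

Third, [1] returns to the membrane equation (89) for $F_1$ to show that $X$ is constant during learning. Here this follows from the 2/3 Rule, because no top–down trace with $i\in I$ moves toward the threshold.

Fourth, the proof of direct access in [1] sorts templates into three types, branches on the type of the first chosen template, derives a comparison of template sizes from (114), and inserts it into the estimate (115). The bound (114) is in terms of the template size $|V_j|$. The bound (9) is in terms of the overlap $|I\cap V_j|$, which is exactly what the vigilance test measures. For this reason the single line (11) replaces the whole case analysis.
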